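# A short proof of R-linear convergence of inertial extragradient algorithms for strongly pseudo-monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Thong and Vuong proved that the inertial subgradient extragradient and forward-backward-forward algorithms, with adaptive stepsizes and small inertia, converge R-linearly for strongly pseudo-monotone, Lipschitz continuous variational inequalities in Hilbert spaces. We give one short proof for both algorithms. We locate the next iterate by adding two balls, and then show that the larger of two distances to the solution eventually contracts at every step. The only condition on the inertial parameter $\alpha\ge0$ and the stepsize parameter $\mu\in(0,1)$ is $\mu+4\alpha<1$. This covers the whole parameter range of Thong and Vuong and gives their stated rates for the squared error, which is the quantity estimated in their proof. An example shows that those rates can fail for the unsquared error.

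**Keywords:** Inertial subgradient extragradient method; forward-backward-forward method; strong pseudo-monotonicity; sector condition; R-linear rate

**AMS class:** 65K15; 47H05; 47J25

## 1 Introduction

Consider a real Hilbert space $H$, a nonempty closed convex set $C\subset H$ and a mapping $F:H\to H$. The associated variational inequality is

$$\mathrm{VI}(C,F):\quad \text{find } p\in C \text{ with } \langle Fp,y-p\rangle\ge0\quad\forall y\in C.$$

The subgradient extragradient method of Censor, Gibali and Reich [1] and the forward-backward-forward method of Tseng [2] approach this problem with one projection onto $C$ per iteration. Their inertial versions [3, 4] start each iteration from the point $w_n=x_n+\alpha(x_n-x_{n-1})$. For strongly pseudo-monotone, Lipschitz continuous $F$ and small $\alpha$, Thong and Vuong [5, Theorems 3.1 and 3.2] proved that both inertial methods converge R-linearly under an adaptive stepsize rule.

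Their proof derives a descent inequality for each method and splits its terms using auxiliary parameters. It then shows that the energy

$$\|x_n-p\|^2-\alpha\|x_{n-1}-p\|^2+\xi(1-\alpha)\|x_n-x_{n-1}\|^2$$

decays geometrically for a suitable $\xi>0$. Since one term is negative, a further argument is needed to recover the error from the energy. Energies of this kind go back to Alvarez and Attouch [6]. They also underlie the work of Alves and Marcavillaca [7] on inertial hybrid proximal extragradient methods, and the linear convergence theorem of Maulén, Fierro and Peypouquet [8] for inertial Krasnoselskii–Mann iterations. The latter is the closest general result known to us. It assumes quasi-contractive operators and recovers the error by iterating a second recursion.

We replace the energy by

$$M_n=\max\{\|x_n-p\|,\|u_n-p\|\},\qquad u_n=x_n+2\alpha(x_n-x_{n-1}).$$

The point $u_n$ is chosen so that $w_n$ is the midpoint of $x_n$ and $u_n$, and $M_n$ bounds the error by definition. The proof has two steps. First, $w_n-p$ is a sum of two vectors, one confined to a ball by the stepsize rule and the other by strong pseudo-monotonicity. Adding these balls locates $x_{n+1}$. Second, the Cauchy–Schwarz inequality gives $M_{n+1}\le qM_n$ for large $n$, with $q<1$ when $\mu+4\alpha<1$. No descent inequality or splitting parameter is needed.

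The first step uses known ideas. The rules for adding and inverting balls are pointwise forms of the sector calculus of Zames [9]; see also the scaled relative graphs of Ryu, Hannah and Yin [10]. Treating extragradient-type steps through a relative error inequality is due to Solodov and Svaiter [11]; see also [12]. We have not seen the contraction argument for $M_n$ elsewhere.

Section 2 collects elementary facts. Section 3 proves the convergence theorems and deduces those of [5]. Section 4 gives an example in which our rate is attained, and which shows why the rates of [5] must be read as rates for the squared error.

## 2 Preliminaries

We write $P_K$ for the metric projection onto a nonempty closed convex set $K\subset H$.

**Fact 2.1.** ([13, Section 3]) *The mapping $P_K$ is nonexpansive. A point $z\in K$ equals $P_Kx$ if and only if $\langle x-z,y-z\rangle\le0$ for all $y\in K$.*

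For $g\in H$ and real numbers $a\le b$, let $[a,b]g$ denote the closed **ball** having the segment from $ag$ to $bg$ as a diameter:

$$[a,b]g:=\Big\{z\in H:\Big\|z-\frac{a+b}{2}g\Big\|\le\frac{b-a}{2}\|g\|\Big\}=\{z\in H:\langle z-ag,z-bg\rangle\le0\}.$$

These balls obey the rules of interval arithmetic.

**Fact 2.2.** *Let $z\in[a,b]g$.*

*i) If $z'\in[a',b']g$, then $z+z'\in[a+a',b+b']g$.*

*ii) If $a>0$, then $g\in[1/b,1/a]z$.*

*iii) For every $s\in\mathbb R$, $\|z-sg\|\le\max\{b-s,s-a\}\|g\|$.*

**Proof:** Parts i) and iii) follow from the first description of the ball and the triangle inequality. Part ii) follows from the second, since $\langle z-ag,z-bg\rangle=ab\langle g-z/a,g-z/b\rangle$. ∎

**Definition 2.1.** *We say that $x_n\to p$ R-linearly with rate $q\in(0,1)$ if $\|x_n-p\|\le cq^n$ for some $c>0$ and all $n$.*

**Definition 2.2.** *Let $L,\delta>0$. The mapping $F$ is*

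1. *$L$-Lipschitz continuous on $H$ if $\|Fx-Fy\|\le L\|x-y\|$ for all $x,y\in H$;*
2. *$\delta$-strongly pseudo-monotone on $C$ if, for all $x,y\in C$,*
$$\langle Fx,y-x\rangle\ge0\ \Longrightarrow\ \langle Fy,y-x\rangle\ge\delta\|y-x\|^2.$$

**Remark 2.1.** As in [5], we use the known fact that $\mathrm{VI}(C,F)$ has exactly one solution $p$ when $F$ has these two properties [14]. Taking $x=p$ in the second property gives

$$\langle Fy,y-p\rangle\ge\delta\|y-p\|^2\quad\forall y\in C.\tag{2.1}$$

## 3 R-linear Convergence Analysis

Throughout this section, $F$ has the two properties of Definition 2.2 and $p$ is the solution. We omit the stopping tests of [5], which only truncate the sequences below.

### 3.1 The inertial subgradient extragradient algorithm

**Algorithm 1. (iSEG)**

**Initialization:** *Choose $\alpha\ge0$, $\tau_1>0$, $\mu\in(0,1)$ and $x_0,x_1\in H$. For $n=1,2,\dots$ perform the following steps.*

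**Step 1.** *Put*

$$w_n=x_n+\alpha(x_n-x_{n-1}),\qquad y_n=P_C(w_n-\tau_nFw_n),\qquad v_n=w_n-\tau_nFw_n-y_n.$$

**Step 2.** *With $T_n=\{x\in H:\langle v_n,x-y_n\rangle\le0\}$, put*

$$x_{n+1}=P_{T_n}(w_n-\tau_nFy_n).$$

**Step 3.** *Put $\tau_{n+1}=\tau_n$ if $Fw_n=Fy_n$, and otherwise*

$$\tau_{n+1}=\min\Big\{\tau_n,\ \frac{\mu\|w_n-y_n\|}{\|Fw_n-Fy_n\|}\Big\}.$$

We begin with a standard property of this stepsize rule (cf. [15]).

**Lemma 3.1.** *The sequence $\{\tau_n\}$ is nonincreasing and has a limit $\tau>0$. The numbers $\mu_n:=\mu\tau_n/\tau_{n+1}$ tend to $\mu$, and*

$$\tau_n\|Fw_n-Fy_n\|\le\mu_n\|w_n-y_n\|.\tag{3.1}$$

**Proof:** The quotient in Step 3 is at least $\mu/L$, so $\tau_n\ge\tau_{n+1}\ge\min\{\tau_1,\mu/L\}$. This gives both limits. Step 3 also gives $\tau_{n+1}\|Fw_n-Fy_n\|\le\mu\|w_n-y_n\|$, which is (3.1). ∎

The next lemma locates $x_{n+1}$ in terms of $w_n$.

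**Lemma 3.2.** *If $\mu_n<1$, then*

$$w_n-x_{n+1}\in[m_n,1+\mu_n](w_n-p),\qquad\text{where }\ \frac1{m_n}:=\frac1{1-\mu_n}+\frac1{\tau\delta}.$$

**Proof:** Put $g_n=w_n-x_{n+1}$. Step 2 gives

$$\|x_{n+1}-y_n\|\le\tau_n\|Fw_n-Fy_n\|,\qquad g_n=\tau_nFy_n+s_nv_n\ \text{ for some } s_n\ge0.\tag{3.2}$$

The inequality holds by Fact 2.1, because $y_n=P_{T_n}(w_n-\tau_nFw_n)$. The equality holds because projecting onto the half-space $T_n$ subtracts a nonnegative multiple of its outer normal $v_n$. (If $v_n=0$, then $T_n=H$ and we take $s_n=0$.)

By (3.1) and (3.2), $\|g_n-(w_n-y_n)\|\le\mu_n\|w_n-y_n\|$. This says that $g_n\in[1-\mu_n,1+\mu_n](w_n-y_n)$, so Fact 2.2 ii) yields

$$w_n-y_n\in\Big[\frac1{1+\mu_n},\frac1{1-\mu_n}\Big]g_n.\tag{3.3}$$

Since $p\in C$, Fact 2.1 gives $\langle v_n,y_n-p\rangle\ge0$. Hence (3.2), (2.1) and $\tau_n\ge\tau$ imply $\langle g_n,y_n-p\rangle\ge\tau\delta\|y_n-p\|^2$, that is,

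$$y_n-p\in\Big[0,\frac1{\tau\delta}\Big]g_n.\tag{3.4}$$

Adding (3.3) and (3.4) gives $w_n-p\in[1/(1+\mu_n),1/m_n]g_n$. Now apply Fact 2.2 ii) again. ∎

Inertia is handled by the following statement about vectors in $H$.

**Lemma 3.3.** *Let $0\le t\le q\le1$, let $x,u,z\in H$ and put $w=(x+u)/2$. If $\|z-tw\|\le(q-t)\|w\|$, then*

$$\max\{\|z\|,\|z+t(z-x)\|\}\le q\max\{\|x\|,\|u\|\}.$$

**Proof:** Let $M=\max\{\|x\|,\|u\|\}$. The triangle inequality gives $\|z\|\le q\|w\|\le qM$. For the other vector, write

$$z+t(z-x)=(1+t)(z-tw)+th,\qquad h:=(1+t)w-x=\frac{1+t}2u-\frac{1-t}2x.$$

On expanding the squares, the terms in $\langle x,u\rangle$ cancel, and we find

$$(1-t^2)\|w\|^2+\|h\|^2=\frac{1+t}2\|u\|^2+\frac{1-t}2\|x\|^2\le M^2.$$

Since $q\le1$, we have $(1+t)(q-t)\le(1-t)(q+t)$. Multiplying by $(1+t)(q-t)$ gives $(1+t)^2(q-t)^2\le(q^2-t^2)(1-t^2)$. Therefore

$$\|z+t(z-x)\|\le\sqrt{q^2-t^2}\,\sqrt{1-t^2}\,\|w\|+t\|h\|\le qM,$$

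where the last step is the Cauchy–Schwarz inequality in $\mathbb R^2$. ∎

**Theorem 3.1.** *Let $F$ be $L$-Lipschitz continuous on $H$ and $\delta$-strongly pseudo-monotone on $C$, and suppose that $\mu+4\alpha<1$. With $\tau=\lim\tau_n$, define*

$$\frac1m:=\frac1{1-\mu}+\frac1{\tau\delta},\qquad q_*:=\max\{\mu+4\alpha,\ 1-m\}<1.$$

*Then the iterates of Algorithm 1 converge to $p$ R-linearly with every rate $q\in(q_*,1)$.*

**Proof:** Translate the origin so that $p=0$, and put $t=2\alpha$. Since $\mu_n\to\mu$ and $m_n\to m$, Lemma 3.2 and Fact 2.2 iii) with $s=1-t$ give, for all large $n$,

$$\|x_{n+1}-tw_n\|\le\max\{\mu_n+t,\ 1-m_n-t\}\|w_n\|\le(q-t)\|w_n\|.$$

Let $u_n=x_n+t(x_n-x_{n-1})$ and $M_n=\max\{\|x_n\|,\|u_n\|\}$. Then $w_n=(x_n+u_n)/2$, so Lemma 3.3 with $(x,u,z)=(x_n,u_n,x_{n+1})$ gives $M_{n+1}\le qM_n$ for all large $n$. Hence $\|x_n\|\le M_n\le cq^n$ for some $c>0$ and all $n$. ∎

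### 3.2 The inertial forward-backward-forward algorithm

**Algorithm 2. (iFBF)** *Proceed as in Algorithm 1, with Step 2 replaced by*

$$x_{n+1}=y_n+\tau_n(Fw_n-Fy_n).$$

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, its conclusion also holds for Algorithm 2.*

**Proof:** Step 2 entered the preceding proofs only through (3.2). For Algorithm 2 we have $x_{n+1}-y_n=\tau_n(Fw_n-Fy_n)$ and $w_n-x_{n+1}=\tau_nFy_n+v_n$. Thus (3.2) holds with $s_n=1$. ∎

It remains to check that these results contain [5, Theorems 3.1 and 3.2].

**Corollary 3.1.** *Let $F$ be $L$-Lipschitz continuous on $H$ and $\delta$-strongly pseudo-monotone on $C$. Given $\theta,\gamma\in(0,1)$, put*

$$\begin{aligned}
\xi&=\frac{1-\mu}{2}(1-\theta)\theta,&\rho&=1-\min\Big\{\frac{(1-\mu)\theta}2,\tau\delta\Big\}&&\text{for Algorithm 1},\\
\xi&=\frac{1-\mu}{1+\mu}(1-\theta)\theta,&\rho&=1-\min\Big\{\frac{(1-\mu^2)\theta}2,\tau\delta\Big\}&&\text{for Algorithm 2}.
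\end{aligned}$$

*Suppose that*

$$0\le\alpha\le\min\Big\{1+\frac{1-\sqrt{1+4\xi}}{2\xi},\ \frac{\sqrt{(1+\gamma\xi)^2+4\gamma\xi}-(1+\gamma\xi)}2,\ (1-\gamma)\Big(1-\frac{(1-\mu)\theta}2\Big)\Big\}.\tag{3.5}$$

*Then $x_n\to p$ R-linearly, and $\|x_n-p\|^2\le c\rho^n$ for some $c>0$ and all $n$.*

**Proof:** It suffices to show that $q:=\sqrt\rho<1$ exceeds both $1-m$ and $\mu+4\alpha$. For either algorithm,

$$4\xi\le\frac{1-\mu}{1+\mu},\qquad 1-q^2\le\tau\delta,\qquad q^2>\frac{1+\mu^2}2\ge\Big(\frac{1+\mu}2\Big)^2.$$

Hence $(1-q^2)/m\le(1+\mu)/2+1<1+q$, which gives $1-m<q$.

The second bound in (3.5) means that $\alpha(1+\alpha)\le\gamma\xi(1-\alpha)$, and the third implies $\gamma\le1-\alpha$. Thus $\alpha+\alpha^2\le\xi(1-\alpha)^2$, and so $\alpha\le\xi(1-2\alpha)$ because $\xi\le1$. Using $4ab\le(a+b)^2$, we obtain

$$(\mu+4\alpha)^2=\mu^2+8\alpha(\mu+2\alpha)\le\mu^2+8\xi(1-2\alpha)(\mu+2\alpha)\le\mu^2+2\xi(1+\mu)^2\le\frac{1+\mu^2}2<q^2.\qquad∎$$

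**Remark 3.1.** (i) The statements in [5] call $\rho$ the R-linear rate of $\{x_n\}$, but the proof there estimates $\|x_n-p\|^2$. The literal bound $\|x_n-p\|\le c\rho^n$ is false in general, as Example 4.1 shows. Moreover, the constant in the proof of [5, Lemma 3.3] yields only the factor $(1+\rho)/2$ for the squared error. Corollary 3.1 gives the stated factor $\rho$.

(ii) The condition $\mu+4\alpha<1$ is weaker than (3.5). For Algorithm 1 with $\mu=0.5$, it admits every $\alpha\in[0,0.125)$, whereas (3.5) allows at most about $0.052$ [5, Remark 3.1]. We do not claim that our range of $\alpha$ is the largest possible.

## 4 A Numerical Example

The iterates in the following example can be computed exactly.

**Example 4.1.** Let $H=C=\mathbb R$ and $Fx=x$, so that $L=\delta=1$ and $p=0$. Choose $\alpha=0$, $\tau_1=\mu$ and $x_1\ne0$. Then $\tau_n=\mu$, $y_n=(1-\mu)x_n$ and $T_n=\mathbb R$ for all $n$, and both algorithms reduce to

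$$x_{n+1}=(1-\mu+\mu^2)x_n.$$

Here $m=\mu(1-\mu)$, so $q_*=1-\mu+\mu^2$ is the exact rate. Thus the threshold $q_*$ cannot be lowered when $\alpha=0$ and $\tau\delta=\mu$.

Now take $\mu=0.1$ and $\theta=\gamma=0.5$. Condition (3.5) holds and $\rho=0.9$ for both algorithms, while $|x_n|=0.91^{\,n-1}|x_1|$. Hence no bound $|x_n-p|\le c\rho^n$ is possible, and the square in Corollary 3.1 cannot be removed.

## References

[1] Y. Censor, A. Gibali, S. Reich, The subgradient extragradient method for solving variational inequalities in Hilbert space, J. Optim. Theory Appl. 148 (2011), 318–335.

[2] P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, SIAM J. Control Optim. 38 (2000), 431–446.

[3] D. V. Thong, D. V. Hieu, Modified subgradient extragradient method for variational inequality problems, Numer. Algorithms 79 (2018), 597–610.

[4] R. I. Boţ, M. Sedlmayer, P. T. Vuong, A relaxed inertial forward-backward-forward algorithm for solving monotone inclusions with application to GANs, arXiv:2003.07886 (2020).

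[5] D. V. Thong, P. T. Vuong, R-linear convergence analysis of inertial extragradient algorithms for strongly pseudo-monotone variational inequalities, J. Comput. Appl. Math. 406 (2022), 114003.

[6] F. Alvarez, H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, Set-Valued Anal. 9 (2001), 3–11.

[7] M. Marques Alves, R. T. Marcavillaca, On inexact relative-error hybrid proximal extragradient, forward-backward and Tseng's modified forward-backward methods with inertial effects, arXiv:1812.02138 (2018).

[8] J. J. Maulén, I. Fierro, J. Peypouquet, Inertial Krasnoselskii-Mann iterations, arXiv:2210.03791 (2022).

[9] G. Zames, On the input-output stability of time-varying nonlinear feedback systems, Parts I and II, IEEE Trans. Automat. Control 11 (1966), 228–238 and 465–476.

[10] E. K. Ryu, R. Hannah, W. Yin, Scaled relative graph: nonexpansive operators via 2D Euclidean geometry, arXiv:1902.09788 (2019).

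[11] M. V. Solodov, B. F. Svaiter, A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator, Set-Valued Anal. 7 (1999), 323–345.

[12] R. D. C. Monteiro, B. F. Svaiter, On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean, SIAM J. Optim. 20 (2010), 2755–2787.

[13] K. Goebel, S. Reich, Uniform Convexity, Hyperbolic Geometry, and Nonexpansive Mappings, Marcel Dekker, New York, 1984.

[14] D. S. Kim, P. T. Vuong, P. D. Khanh, Qualitative properties of strongly pseudomonotone variational inequalities, Optim. Lett. 10 (2016), 1669–1679.

[15] J. Yang, H. Liu, A modified projected gradient method for monotone variational inequalities, J. Optim. Theory Appl. 179 (2018), 197–211.
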